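# Conditional divide-and-conquer sequential Monte Carlo: from asymptotic variances to rapid mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the asymptotic variances of divide-and-conquer sequential Monte Carlo (DaC-SMC) control its particle Gibbs sampler, even with far fewer particles than the tree has nodes. We assume that the normalized weights, and the conditional densities of each subtree's variables given the other branches, are bounded by a constant $\kappa$. Let $\chi$ be the largest asymptotic variance of a unit-variance test function, over all the intermediate targets. For fixed $\kappa$ and $n$-node trees of bounded degree and logarithmic height, $O(\chi^2+\chi\,\mathrm{polylog}\,n)$ particles suffice. With that many, the asymptotic variance formula gives the sampler's lag-one autocovariances to any fixed relative accuracy, up to a polynomially small additive error. A recursive version of the sampler then simulates the whole target in total variation. Under two-sided density bounds we obtain a constant spectral gap with $O(\chi^2)$ particles. The exponent two is sharp for the variance formula, and order $\chi$ particles are necessary for bounded relaxation times. For finite-state Markov chains on regular trees, polylogarithmically many particles suffice exactly up to the Kesten–Stigum threshold.

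**MSC:** Primary 65C05; secondary 60J22, 60K35.

**Keywords:** particle Gibbs, product-form estimators, spectral gap, weak Poincaré inequality, Kesten–Stigum threshold.

## 1. Introduction

Divide-and-conquer sequential Monte Carlo (DaC-SMC) [14] approximates a high-dimensional distribution by arranging its variables on a tree and merging populations of particles from the leaves upwards. Kuntz, Crucinio and Johansen [11] proved a central limit theorem for it, and used the resulting variance formulas to tune the algorithm and to compare it with ordinary SMC. They also proposed using it within particle Gibbs.

Their theory fixes the tree and sends the number of particles $N$ to infinity. The algorithm, however, is meant for large models, where the number of nodes $n$ can greatly exceed $N$. The relative variance of the normalizing constant estimate is then typically at least of order $n/N$. Arguments that require this estimate to be accurate therefore need $N\gtrsim n$, and a total cost at least quadratic in $n$. Do the asymptotic variances say anything when $N\ll n$?

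We prove that they do, for particle Gibbs. Let $\chi$ be the largest asymptotic variance of a unit-variance test function, over all the intermediate targets. Under a boundedness assumption on the weights and conditional densities, the number of particles needed lies between $\chi$ and $\chi^2$. This holds up to factors polynomial in the bound, in the degree and height of the tree, and in $\log n$. On balanced trees $\chi$ is often of order $\log n$. In that case the entire target can be simulated with a nearly linear number of kernel draws and weight evaluations.

Apart from the size of $\chi$, we assume no stability or contraction property. The main theorem also allows hard constraints.

### 1.1. Relation to the literature and contributions

The closest work is [11]. Its Theorem 7 shows that products of errors from separate branches are of second order on a fixed tree. We build on that idea and make it uniform in the size of the tree.

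Particle Gibbs was introduced in [2]. For ordinary SMC, [4, 13] prove horizon-free ergodicity bounds with $N$ proportional to the horizon. With backward sampling and strong mixing assumptions, a fixed $N$ suffices [9, 12]. Bounds for unconditional SMC under $\chi^2$-divergence conditions, with $N$ polynomial in the horizon, are given in [7]. Corenflos, Chopin and Särkkä [5] developed conditional DaC-SMC for parallel-in-time smoothing and observed that it mixes well with few particles. We know of no previous proof of rapid mixing for this sampler with sublinearly many particles.

The quantity $\chi$ resembles the spectral independence constant of [1]. That theory requires a bound after every possible conditioning of the variables, whereas $\chi$ involves only the unconditioned intermediate targets. In this respect our results are closer to those of Janson and Mossel [8]. They showed that a linearized criterion decides whether very noisy observations reveal the root of a homogeneous Markov chain on a tree. We treat all test functions, general state spaces, and inhomogeneous non-Markov models.

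Our contributions are the following. All of them use Assumption 1 below.

- *A finite-sample variance formula.* With enough particles, as quantified above, the asymptotic variance divided by $N$ approximates the lag-one autocovariance of particle Gibbs (Theorem 1).
- *Spectral gaps and sharpness.* A lower bound on the autocovariance holds for every $N$ (Theorem 2). Under two-sided density bounds, order $\chi^2$ particles give a constant spectral gap (Theorem 3). The exponent two in Theorems 1 and 3 cannot be reduced (Theorem 4).
- *The cost of simulation.* A recursive sampler needs no warm start (Theorem 5). On finite leaf spaces, the leaves' share of the asymptotic variance is a lower bound for every sufficiently accurate simulation-based sampler (Theorem 6).
- *Examples.* We obtain polylogarithmic particle numbers for smoothing with summable correlations, and locate the threshold for Markov chains on trees (Corollaries 1 and 2).

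### 1.2. Paper structure

Section 2 defines the models and algorithms. Section 3 states the results and explains the methods of proof. Section 4 discusses limitations. The proofs are in Appendices A–G.

## 2. Background: DaC-SMC and its conditional version

### 2.1. Problem definition

Let $\mathbb T$ be a tree with $n$ nodes, root $\mathfrak r$, height $h\ge1$, and at most $d$ children per node. Write $\mathcal C_v$ for the children of $v$ and $\mathbb T_v$ for the subtree rooted at $v$. Each node $u$ carries a variable in a standard Borel space $E_u$. The *block* $\mathbf X_v$ collects the variables in $\mathbb T_v$.

A leaf $v$ has a proposal distribution $K_v$, and we set $\pi_v=K_v$. Any other node has a weight $w_v\ge0$ and a Markov kernel $K_v$, both functions of its children's blocks. We set

$$
\pi_{\mathcal C_v}=\prod_{c\in\mathcal C_v}\pi_c,\qquad \pi_v=(w_v\pi_{\mathcal C_v})\times K_v. \tag{1}
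$$

In the analysis we normalize the weights so that $\pi_{\mathcal C_v}(w_v)=1$. The algorithms need them only up to constants.

The intermediate targets $\pi_v$ are the normalized extended auxiliary measures of [11], and the final target is $\pi_{\mathfrak r}$. A final importance weight can be included by placing one more node, with a one-point space, above the root.

For $u\in\mathbb T_v$, let $\mathbf X_u^\perp$ collect the variables at those nodes of $\mathbb T_v\setminus\mathbb T_u$ that are not ancestors of $u$. This collection may be empty.

**Assumption 1.** There is a $\kappa\ge1$ such that $w_v\le\kappa$ for every non-leaf $v$. Moreover, for every $v$ and $u\in\mathbb T_v$, the conditional law of $\mathbf X_u$ given $\mathbf X_u^\perp$ under $\pi_v$ has a density $\ell\le\kappa$ with respect to $\pi_u$.

This assumption implies no decay of correlations. For example, it holds with $\kappa=2$ on a binary tree whose variables all equal one uniform random sign. For the spectral gap we also use the following.

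**Assumption 2.** Each conditional density in Assumption 1 satisfies $\sup\ell\le\kappa\inf\ell$.

*Notation.* We write $\|f\|$ for the supremum norm and $L^2_0(\pi)$ for the mean-zero functions in $L^2(\pi)$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

### 2.2. The algorithms

DaC-SMC visits children before parents. At each node $v$ it draws a list of $N\ge2$ independent particles from a distribution $\eta_v$. Their empirical distribution is $\pi_v^N$. At a leaf, $\eta_v=K_v$. Elsewhere,

$$
m_v=\prod_{c\in\mathcal C_v}\pi_c^N,\qquad D_v=m_v(w_v),\qquad \eta_v=\frac{w_vm_v}{D_v}\times K_v .
$$

Let $Z_v^N$ be the product of the $D_u$ over the non-leaves $u\in\mathbb T_v$. This is the normalizing constant estimate divided by its true value. If some $D_u$ vanishes, the run stops and $Z_v^N=0$.

The conditional algorithm places a given reference configuration in every list.

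**Algorithm 1: one sweep at $v$, with reference $\mathbf x_v$.**

1. Visit the nodes $u\in\mathbb T_v$, children before parents. At $u$, put $\mathbf x_u$ in a uniformly chosen position of the list. Fill the other $N-1$ positions with independent draws from $\eta_u$.
2. Return a draw from $\pi_v^N$.

Let $P_v$ be the resulting particle Gibbs kernel. A sweep takes at most $N$ kernel draws and $N^d$ weight evaluations per node. The operator $P_v$ is self-adjoint and positive semidefinite on $L^2(\pi_v)$, and

$$
\langle f,P_vf\rangle=\mathbb E\big[Z_v^N\,\pi_v^N(f)^2\big], \tag{2}
$$

where the expectation refers to unconditional DaC-SMC (Appendix A). For centred $f$, the lag-one autocovariance of particle Gibbs is thus a weighted mean squared error of DaC-SMC.

The *spectral gap* of $P_v$ is one minus its norm on $L^2_0(\pi_v)$. The *relaxation time* is the reciprocal of the gap.

### 2.3. Asymptotic variances

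For $f\in L_0^2(\pi_v)$ and $u\in\mathbb T_v$, let $f_u$ be the density, with respect to $\pi_u$, of the $\mathbf X_u$-marginal of the signed measure $f\pi_v$. Define

$$
\sigma_v^2(f)=\sum_{u\in\mathbb T_v}\pi_u(f_u^2)=\pi_v(f^2)+\sum_{c\in\mathcal C_v}\sigma_c^2(f_c). \tag{3}
$$

For bounded $f$ and positive bounded weights, [11, Theorem 6] states that $\sqrt N\,\pi_v^N(f)$ converges in distribution to $\mathcal N(0,\sigma_v^2(f))$. Our proofs use only the definition (3). Put

$$
\chi_v=\sup\{\sigma_v^2(f):f\in L_0^2(\pi_v),\ \pi_v(f^2)\le1\},\qquad \chi=\max\{1,\max_v\chi_v\}.
$$

Under Assumption 1, $f_u=\ell_u\,\mathbb E[f\mid\mathbf X_u]$, where $\ell_u\le\kappa$ is the marginal density of $\mathbf X_u$. Hence

$$
\pi_u(f_u^2)\le\kappa\operatorname{Var}\mathbb E[f\mid\mathbf X_u], \tag{4}
$$

and in particular $\chi\le\kappa n$.

## 3. Theoretical characterization

Our main result is a finite-sample version of the asymptotic variance formula.

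**Theorem 1 (Variance formula).** *Let Assumption 1 hold, let $\varepsilon,\delta\in(0,1]$, and put $L=dh\log(2\kappa n/(\varepsilon\delta))$. There is an absolute constant $C$ such that, if*

$$
N\ge\frac{16\kappa\chi^2}{\varepsilon}+\frac{C\kappa^4L^7\chi}{\varepsilon^2}, \tag{5}
$$

*then for every $v$ and every bounded $f$ with $\pi_v(f)=0$,*

$$
\left|\langle f,P_vf\rangle-\frac{\sigma_v^2(f)}N\right|\le\varepsilon\,\frac{\sigma_v^2(f)}N+\delta\|f\|^2 .
$$

*Proof.* See Appendix B. ∎

The upper bound is a weak Poincaré inequality (see [3] for their use in MCMC). Making the remainder $\delta$ small costs only a power of $\log(1/\delta)$. In the other direction, a bound holds for every $N$.

**Theorem 2 (Lower bound).** *Under Assumption 1, for all $N\ge2$ and $f\in L_0^2(\pi_v)$,*

$$
\langle f,P_vf\rangle\ge\frac{\sigma_v^2(f)}{\chi_v+\kappa(N-1)}.
$$

*Consequently, the relaxation time of $P_v$ is at least $1+\chi_v/(\kappa(N-1))$.*

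*Proof.* See Appendix C. ∎

Two-sided density bounds remove both the remainder and the logarithms.

**Theorem 3 (Spectral gap).** *Let Assumptions 1 and 2 hold, and let $N\ge24d\kappa^5\chi^2$. Then, for every $v$ and $f\in L_0^2(\pi_v)$,*

$$
\langle f,P_vf\rangle\le\frac{2\kappa^2\sigma_v^2(f)}{N}.
$$

*In particular, the spectral gap of $P_v$ is at least $1-2\kappa^2\chi/N\ge11/12$.*

*Proof.* See Appendix D. ∎

One might expect $N\gg\chi$ to suffice for these bounds. It does not.

**Theorem 4 (The square is necessary).** *For every $\beta\in(0,1)$ there are models with $d=2$, $\kappa=19$, arbitrarily large $\chi$ and $h=O_\beta(\log\chi)$ that satisfy Assumptions 1 and 2 and have the following property. There is a centred $f$ with values in $\{-1,1\}$ such that $\langle f,P_{\mathfrak r}f\rangle\ge1/4$ whenever $N\le\chi^{2-\beta}$.*

*Proof.* See Appendix G. ∎

At $N=\lfloor\chi^{2-\beta}\rfloor$ these models have $\sigma_{\mathfrak r}^2(f)/N\to0$, so the conclusions of Theorems 1 and 3 fail.

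### 3.1. Methods of proof

We give the reference its stationary law and regard the lists as noisy observations of it. The particle approximation is then exactly the conditional law of the reference given these observations. In particular, it is unbiased. This removes the self-normalization biases, which could otherwise add up over the $n$ nodes.

At a merge, the error splits into terms involving one child and terms involving several. The former reproduce the recursion (3). The latter have mean square of order $(\chi/N)^2$. Resampling at the same node contributes $1/N$, which dominates them once $N\gg\chi^2$. We absorb the second-order terms into that contribution, node by node, so the size of the tree does not enter.

Under Assumption 1 alone we must also control the random denominators $D_v$. We reveal the lists in depth-first order. At any stage, the unrevealed part consists of at most $dh$ whole subtrees and $h$ further nodes. The variance bound for smaller subtrees therefore controls the remaining fluctuation at every stopping time. The stopping argument of John and Nirenberg [10] turns this into exponential concentration, which closes the induction.

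### 3.2. Sampling without a warm start

A weak Poincaré inequality gives convergence from a warm start. The tree supplies such starts recursively.

**Algorithm 2: sample$(v)$, with parameters $N,R,s$.**

1. If $v$ is a leaf, return a draw from $K_v$.
2. Set $x^0=(\text{sample}(c))_{c\in\mathcal C_v}$.
3. For $r=1,\dots,R$, obtain $x^r$ from $x^{r-1}$ by applying $s$ sweeps independently to each child's block.
4. Select one of $x^1,\dots,x^R$ with probability proportional to $w_v$, and append a draw from $K_v$.
5. Apply $s$ sweeps at $v$ and return the result.

The algorithm reports failure if it meets a zero total weight.

**Theorem 5 (Simulation).** *Let Assumption 1 hold, let $\varepsilon\in(0,1)$, and put $l=\log(2\kappa n/\varepsilon)$. There are parameters*

$$
N=O\big(\kappa\chi^2+\kappa^4(dhl)^7\chi\big),\qquad R=O(\kappa l),\qquad s=O(l)
$$

*for which the output of sample$(\mathfrak r)$ is within $\varepsilon$ of $\pi_{\mathfrak r}$ in total variation. The algorithm uses $O(\kappa hl^2N)$ kernel draws and $O(\kappa hl^2N^d)$ weight evaluations per node. An upper bound on $\chi$ may be used in place of $\chi$.*

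*Proof.* See Appendix E. ∎

### 3.3. Comparison with arbitrary samplers

Let $\chi_\partial$ be defined like $\chi_{\mathfrak r}$, but with the first sum in (3) restricted to the leaves. This part of the asymptotic variance limits every method that accesses the leaf proposals by simulation.

Call a model *nearby* if it differs from ours only in its leaf proposals, and the product of these has density in $[1/2,2]$ with respect to the original product. The weights are unchanged up to normalization. Each $\pi_v$ then changes by a density whose supremum is at most four times its infimum. Hence $\kappa$ and $\chi$ increase by at most a factor of 16, and Theorem 5 covers all nearby models with a single choice of parameters.

**Theorem 6 (Lower bound for all samplers).** *Let Assumption 1 hold. Suppose that the leaf spaces are finite and that each leaf proposal gives every point mass at least $p_0>0$. Consider an algorithm that accesses the actual leaf proposals only through at most $M$ draws from each. If, for every nearby model, its output is within $p_0/(16n)$ of that model's target in total variation, then $\chi_\partial\le C(M+1)$.*

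*Proof.* See Appendix F. ∎

### 3.4. Two examples

*Parallel-in-time smoothing.* Let the leaves be the times $1,\dots,T=2^h$. Let the other nodes be the dyadic intervals, with one-point spaces. The merge between times $t$ and $t+1$ has weight proportional to $\psi_t(x_t,x_{t+1})$. This is the setting of [5].

**Corollary 1.**

*(a) Let Assumption 1 hold. Suppose that, under each $\pi_v$, the maximal correlation between the variables up to any time $t$ and those from time $t+k$ onwards is at most $r_k$. Then*

$$
\chi\le\kappa(h+1)\Big(1+2\sum_{k\ge1}r_k\Big).
$$

*If $\kappa$ and this sum are bounded, Algorithm 2 uses $T\,\mathrm{polylog}(T/\varepsilon)$ draws and weight evaluations.*

*(b) Suppose that $1\le\psi_t\le\Psi$ for a fixed $\Psi$. Then $O(\log^2T)$ particles give $P_{\mathfrak r}$ a spectral gap of at least $11/12$. If some leaf proposal is not a point mass, a gap bounded away from zero requires $\Omega(\log T)$ particles.*

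*Markov chains on trees.* Let $\mathbb T$ be the complete $d$-ary tree of height $h$, with $d\ge2$. Let $W$ be an irreducible transition matrix on a finite set with at least two states. Write $\varpi$ for its stationary law, $p_0=\min\varpi$, and $\lambda$ for its spectral radius on $L^2_0(\varpi)$. Under $\pi_v$, the state at $v$ has law $\varpi$, and each child's state is drawn independently from $W$ given its parent's. These measures have the form (1).

**Corollary 2.** *Fix $d$ and $W$. If $d\lambda^2\le1$, Algorithm 2 needs only $\mathrm{polylog}(n/\varepsilon)$ particles and draws per node. If $d\lambda^2>1$, every algorithm as in Theorem 6 needs $\Omega((d\lambda^2)^h)$ draws per leaf, which is a positive power of $n$.*

Both corollaries are proved in Appendix G.

The model of Corollary 2 is easy to sample directly when it is fully known. We use it because its phase diagram shows how little the theory assumes. The boundary $d\lambda^2=1$ is the Kesten–Stigum threshold (see [8]). For proper $q$-colourings, the favourable range is $d\le(q-1)^2$. This extends far beyond $d\approx q\log q$, where the leaves begin to retain information about the root [15]. It includes cases in which single-site dynamics has mixing time $n^{\Omega(d/(q\log d))}$ [6].

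## 4. Discussion

The results justify tuning conditional DaC-SMC by its asymptotic variances on large trees. The relevant criterion is the worst variance over all test functions and intermediate targets, together with the constant $\kappa$.

There are several limitations:

- The constant $\kappa$ can be large when blocks interact across wide interfaces, and infinite in Gaussian models.
- Under Assumption 1 alone, we prove convergence from warm starts and construct such starts. We do not prove rapid mixing from every initial state.
- The results are most useful on shallow trees. They do not improve the known particle numbers for ordinary SMC.
- We have not optimized the logarithmic factors.

Theorem 4 shows that the variance formula needs about $\chi^2$ particles. It leaves open whether fewer always suffice for rapid mixing.

## Appendix A. The conditional law of the reference

Let $Y_v$ denote all the lists in $\mathbb T_v$, and $Y_v^-$ those at the strict descendants of $v$. Let $Q_v$ be the law of $Y_v$ when the reference has law $\pi_v$. The next lemma is a form of the standard extended-target identity [2, 5, 14].

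**Lemma 1.**

*(a) Let the reference have law $\pi_v$. Given $Y_v^-$, it has law $\eta_v$, and the list at $v$ is i.i.d. from $\eta_v$. Given $Y_v$, it has law $\pi_v^N$. In particular, $\eta_v$ and $\pi_v^N$ both have mean $\pi_v$.*

*(b) For a non-leaf $v$, the law of $Y_v^-$ under $Q_v$ has density $D_v$ with respect to $Q_v^0:=\prod_{c\in\mathcal C_v}Q_c$.*

*(c) Let the reference have law $\ell\pi_v$. Then $Y_v$ has density $\pi_v^N(\ell)$ with respect to $Q_v$. The conditional laws of the reference given $Y_v^-$ and $Y_v$ are $\ell\eta_v/\eta_v(\ell)$ and $\ell\pi_v^N/\pi_v^N(\ell)$.*

*Proof.* Multiplying the law of the reference by a density multiplies the joint law of the reference and the lists by the same density. Thus (c) follows from (a).

We prove (a) and (b) by induction. If the children's blocks have law $\pi_{\mathcal C_v}$, then $Y_v^-$ has law $Q_v^0$, and the blocks have conditional law $m_v$. Multiplying by $w_v$ gives (b) and changes the conditional law to $w_vm_v/D_v$. Appending the variable at $v$ gives $\eta_v$. At a leaf, this conclusion is immediate.

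Given $Y_v^-$, the reference and the other $N-1$ particles are therefore i.i.d. from $\eta_v$. The position of the reference is independent of the list, which proves (a). ∎

By (a), $P_v$ is a two-stage Gibbs sampler: it draws $Y_v$ given the reference, and then a new reference given $Y_v$. It is therefore self-adjoint and positive semidefinite, with

$$
\langle f,P_vf\rangle=\mathbb E\big[\mathbb E[f\mid Y_v]^2\big]=\mathbb E_{Q_v}[\pi_v^N(f)^2]=:q_v(f).
$$

Parts (a) and (b) show inductively that $Q_v$ has density $Z_v^N$ with respect to the law of unconditional DaC-SMC. This gives (2).

## Appendix B. Proof of Theorem 1

Let $K=\lceil C_1L\rceil$ for a large absolute constant $C_1$, and put

$$
\gamma=\frac\varepsilon{12h},\qquad t=\frac\gamma\kappa,\qquad a=\frac t{4hK},\qquad \rho=\frac{2\chi}N,\qquad \delta_k=(10\cdot5^dn\kappa^3)^ke^{-K}.
$$

Since $h\log(10\cdot5^dn\kappa^3)\le CL$, we have $\delta_h\le e^{-K/2}$ when $C_1$ is large. Choosing first $C_1$ and then the constant in (5) large enough gives

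$$
\delta_h\le\delta,\qquad \frac1N\le\gamma,\qquad \frac{Na^2}{8\kappa^2}\ge K,\qquad 4dh(\kappa\rho+\kappa^2\delta_h)\le\frac{t^2}{16K^2}. \tag{6}
$$

The first term of (5) gives $\rho\le1/8$ and $\kappa\rho^2\le\varepsilon/(4N)$.

We prove two statements by induction on $k$, for all nodes $v$ whose subtree has height at most $k$.

**(V$_k$)** For bounded $f$ with $\pi_v(f)=0$,

$$
(1-3\gamma)^k\frac{\sigma_v^2(f)}N-\delta_k\|f\|^2\le q_v(f)\le(1+3\gamma)^k\Big(1+\frac\varepsilon4\Big)\frac{\sigma_v^2(f)}N+\delta_k\|f\|^2 .
$$

**(C$_k$)** For $\varphi$ with values in $[0,1]$, we have $Q_v(|\eta_v(\varphi)-\pi_v(\varphi)|>t)\le\delta_k$.

Statement (V$_h$) implies the theorem, because $(1-3\gamma)^h\ge1-\varepsilon$ and $(1+3\gamma)^h(1+\varepsilon/4)\le e^{\varepsilon/2}\le1+\varepsilon$.

At a leaf, $q_v(f)=\pi_v(f^2)/N$ and $\eta_v=\pi_v$, so both statements hold. Now fix $v$ of height $k\ge1$. Assume both statements for $k-1$, and write $\delta'=\delta_{k-1}$. For each strict descendant $u$ of $v$ and each bounded centred $f$, we then have

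$$
q_u(f)\le\rho\,\pi_u(f^2)+\delta'\|f\|^2 . \tag{7}
$$

**Lemma 2 (Concentration step).** *Let the reference have law either $\pi_v$ or $\pi_{\mathcal C_v}$, and let $\varphi$ be a $[0,1]$-valued function of it. Then*

$$
\mathbb P\big(|\mathbb E[\varphi\mid Y_v^-]-\mathbb E\varphi|>t\big)\le5n\kappa\delta' .
$$

*Proof.* Enumerate the strict descendants of $v$ as $u_1,\dots,u_J$ in depth-first post-order. Each subtree then occupies an interval ending at its root. Let $\mathcal G_i$ be generated by the lists at $u_1,\dots,u_i$, and put $M_i=\mathbb E[\varphi\mid\mathcal G_i]$.

Suppose that $\mathbb T_u$ occupies the indices $j+1,\dots,i$. The first $j$ lists depend only on $\mathbf X_u^\perp$ and independent randomness. By Assumption 1, the law of $\mathbf X_u$ given $\mathcal G_j$ is therefore $\ell\pi_u$ with $\ell\le\kappa$. For the reference law $\pi_{\mathcal C_v}$, this follows by applying the assumption at the child whose subtree contains $u$.

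Condition on $\mathcal G_j$, and write $g(\mathbf X_u)=\mathbb E[\varphi\mid\mathcal G_j,\mathbf X_u]\in[0,1]$. Lemma 1(c) gives

$$
M_j=\pi_u(\ell g),\qquad M_{i-1}=\frac{\eta_u(\ell g)}{\eta_u(\ell)},\qquad M_i=\frac{\pi_u^N(\ell g)}{\pi_u^N(\ell)} .
$$

It also shows that $Y_u$ has conditional density $\pi_u^N(\ell)\le\kappa$ with respect to $Q_u$.

*The increment over a subtree.* The function $F=\ell(g-M_j)$ is centred under $\pi_u$, and $|F|\le\ell$. Separating the cases $\pi_u^N(\ell)\ge1/2$ and $\pi_u^N(\ell)<1/2$ gives

$$
\frac{\pi_u^N(F)^2}{\pi_u^N(\ell)}\le2\pi_u^N(F)^2+2\pi_u^N(\ell-1)^2,
$$

with the convention $0/0=0$. Take expectations under $Q_u$, and use (7) and $\pi_u(\ell^2)\le\kappa$:

$$
\mathbb E[(M_i-M_j)^2\mid\mathcal G_j]\le4(\kappa\rho+\kappa^2\delta'). \tag{8}
$$

*A single increment.* Applying (C$_{k-1}$) to $\ell/\kappa$ gives $Q_u(\eta_u(\ell)<1/2)\le\delta'$. Under $Q_u$, given $Y_u^-$, the list at $u$ is i.i.d. Both $\ell$ and $\ell(g-M_{i-1})$ take values in intervals of length $\kappa$, and the latter is centred under $\eta_u$.

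Suppose that $\eta_u(\ell)\ge1/2$. By Hoeffding's inequality and (6), outside an event of conditional probability at most $3e^{-K}$,

$$
\pi_u^N(\ell)\ge\tfrac14\qquad\text{and}\qquad|\pi_u^N(\ell(g-M_{i-1}))|\le\tfrac a4 .
$$

These inequalities imply $|M_i-M_{i-1}|\le a$. Changing measure, we obtain

$$
\mathbb P(|M_i-M_{i-1}|>a)\le\kappa(\delta'+3e^{-K})\le4\kappa\delta'. \tag{9}
$$

*The stopping argument.* For any $j$, the nodes after $u_j$ consist of at most $h$ ancestors of $u_j$ and at most $dh$ whole subtrees. For $j=0$ there are only the children's subtrees. Let $M'$ be the martingale, started from zero at time $j$, that retains only the increments within those subtrees. By (8) and (6), its conditional variance is at most $t^2/(16K^2)$. Kolmogorov's maximal inequality gives

$$
\mathbb P\Big(\max_i|M_i'|>\frac t{2K}\,\Big|\,\mathcal G_j\Big)\le\frac14 . \tag{10}
$$

Set $b=ha+t/(2K)$ and $\tau_0=0$. Let $\tau_{r+1}$ be the first $i>\tau_r$ with $|M_i-M_{\tau_r}|>b$, or infinity if there is none. Let $A_r$ be the event that $\tau_r<\infty$ and that every increment up to time $\tau_r$ has size at most $a$.

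On $A_{r+1}$, the ancestor increments between $\tau_r$ and $\tau_{r+1}$ contribute at most $ha$. Applying (10) on each event $\{\tau_r=j\}$ gives $\mathbb P(A_{r+1})\le\mathbb P(A_r)/4$.

If all increments have size at most $a$ and $A_K$ fails, then $|M_J-M_0|\le K(a+b)\le t$. By (9), the probability in the lemma is thus at most $4^{-K}+4n\kappa\delta'\le5n\kappa\delta'$. ∎

With reference law $\pi_v$, Lemma 2 proves (C$_k$). With reference law $\pi_{\mathcal C_v}$ and $\varphi=w_v/\kappa$, it gives

$$
Q_v^0(|D_v-1|>\gamma)\le5n\kappa\delta' . \tag{11}
$$

**Lemma 3 (Variance step).** *Statement (V$_k$) holds at $v$.*

*Proof.* Let $H=w_vK_vf$, where $K_vf$ integrates out the variable at $v$. Then

$$
\pi_{\mathcal C_v}(H)=0,\qquad \|H\|\le\kappa\|f\|,\qquad \pi_{\mathcal C_v}(H^2)\le\kappa\pi_v(f^2).
$$

Write $\mathbb E^0$ for expectation under $Q_v^0$. By Lemma 1,

$$
q_v(f)=\frac{\pi_v(f^2)}N+\Big(1-\frac1N\Big)\mathbb E^0\Big[\frac{m_v(H)^2}{D_v}\Big].
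$$

We have $|m_v(H)|\le D_v\|f\|$ and $D_v\le\kappa$. Hence both $m_v(H)^2/D_v$ and $m_v(H)^2$ are at most $\kappa^2\|f\|^2$. On $\{|D_v-1|\le\gamma\}$ we have $|D_v^{-1}-1|\le2\gamma$. Therefore, by (11) and $1/N\le\gamma$,

$$
q_v(f)=\frac{\pi_v(f^2)}N+\alpha\,\mathbb E^0[m_v(H)^2]+e, \tag{12}
$$

for some $\alpha$ and $e$ with $|\alpha-1|\le3\gamma$ and $|e|\le5n\kappa^3\delta'\|f\|^2$.

Take the Hoeffding decomposition $H=\sum_{\emptyset\ne A\subseteq\mathcal C_v}H_A$ under $\pi_{\mathcal C_v}$. The term $H_A$ depends only on the blocks in $A$ and is centred in each of them. It satisfies $\|H_A\|\le2^{|A|}\|H\|$, and $H_{\{c\}}=f_c$.

Under $Q_v^0$ the measures $\pi_c^N$ are independent with means $\pi_c$. The variables $m_v(H_A)$ are thus orthogonal, and

$$
\mathbb E^0[m_v(H)^2]=\sum_{c}q_c(f_c)+\sum_{|A|\ge2}\mathbb E^0[m_v(H_A)^2]. \tag{13}
$$

For $|A|\ge2$, choose distinct $c,c'\in A$. Condition on the other children's lists and apply (7) at $c$. Then, for each fixed value of the block at $c$, apply (7) in the same way at $c'$. Apply Jensen's inequality to the remaining empirical measures, whose means are the corresponding targets. This yields

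$$
\mathbb E^0[m_v(H_A)^2]\le\rho^2\pi_{\mathcal C_v}(H_A^2)+2\delta'\|H_A\|^2 .
$$

The last sum in (13) is therefore nonnegative and at most

$$
\kappa\rho^2\pi_v(f^2)+2\cdot5^d\kappa^2\delta'\|f\|^2\le\frac\varepsilon4\,\frac{\pi_v(f^2)}N+2\cdot5^d\kappa^2\delta'\|f\|^2 .
$$

Insert this bound and (V$_{k-1}$) into (12). By (3), $N$ times the main term is at least $(1-3\gamma)^k\sigma_v^2(f)$. It is at most

$$
\pi_v(f^2)+(1+3\gamma)\Big[\frac\varepsilon4\pi_v(f^2)+(1+3\gamma)^{k-1}\Big(1+\frac\varepsilon4\Big)\sum_c\sigma_c^2(f_c)\Big]\le(1+3\gamma)^k\Big(1+\frac\varepsilon4\Big)\sigma_v^2(f).
$$

Since $\|f_c\|\le\kappa\|f\|$ and $\alpha\le2$, the additive errors total at most

$$
(2d\kappa^2+4\cdot5^d\kappa^2+5n\kappa^3)\,\delta'\|f\|^2\le\delta_k\|f\|^2 .\qquad∎
$$

This completes the induction and proves Theorem 1.

## Appendix C. Proof of Theorem 2

Let the reference have law $\pi_v$, and consider the following function of $Y_v$:

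$$
S=\sum_{u\in\mathbb T_v}\big[N\pi_u^N(f_u)-(N-1)\eta_u(f_u)\big]=S_0+\sum_u\Delta_u,\qquad S_0=\sum_uf_u(\mathbf X_u).
$$

Here $\Delta_u$ is the sum of $f_u-\eta_u(f_u)$ over the $N-1$ newly drawn particles at $u$. Given the reference, the $\Delta_u$ are martingale differences. The law of $Y_u$ is at most $\kappa Q_u$, so

$$
\mathbb E\Delta_u^2\le(N-1)\,\mathbb E\,\eta_u(f_u^2)\le\kappa(N-1)\pi_u(f_u^2).
$$

For $g\in L_0^2(\pi_v)$, the Cauchy–Schwarz inequality gives

$$
\mathbb E[gS_0]=\sum_u\pi_u(g_uf_u)\le\sqrt{\chi_v\pi_v(g^2)}\;\sigma_v(f).
$$

Hence $\operatorname{Var}S_0\le\chi_v\sigma_v^2(f)$. Taking $g=f$ in the equality shows that $\operatorname{Cov}(f,S)=\sigma_v^2(f)$. For $f\neq0$ it follows that

$$
\langle f,P_vf\rangle=\operatorname{Var}\mathbb E[f\mid Y_v]\ge\frac{\operatorname{Cov}(f,S)^2}{\operatorname{Var}S}\ge\frac{\sigma_v^2(f)}{\chi_v+\kappa(N-1)} .
$$

Taking the supremum over $f$ of unit norm gives the bound on the relaxation time. ∎

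## Appendix D. Proof of Theorem 3

We strengthen the statement so that it survives conditioning. Call a law $\nu$ of $\mathbf X_v$ *regular* if, for each $u\in\mathbb T_v$, its conditional law of $\mathbf X_u$ given $\mathbf X_u^\perp$ has a density with respect to $\pi_u$ whose supremum is at most $\kappa$ times its infimum. Taking $u=v$ shows that $\ell=d\nu/d\pi_v$ lies in $[1/\kappa,\kappa]$. Assumption 2 says that $\pi_v$ is regular.

For $f\in L_0^2(\nu)$, put $F=\ell f\in L_0^2(\pi_v)$. Then

$$
\kappa^{-1}\pi_v(F^2)\le\nu(f^2)\le\kappa\pi_v(F^2). \tag{14}
$$

Set $A=2\kappa^2/N$, $\rho=A\kappa\chi$ and $\theta=1/(2d\kappa)$. The hypothesis on $N$ is equivalent to $6\kappa\chi\rho\le\theta$. We prove by induction on $v$ that, whenever the reference has a regular law $\nu$,

$$
\operatorname{Var}\mathbb E[f\mid Y_v]\le A\sigma_v^2(F)\qquad\text{for all }f\in L_0^2(\nu). \tag{15}
$$

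The theorem is the case $\nu=\pi_v$.

Label the children of $v$ as $1,2,\dots$. Let $\mathcal G_j$ be generated by $Y_1,\dots,Y_j$, and put $V_j(f)=\operatorname{Var}\mathbb E[f\mid\mathcal G_j]$. We claim that

$$
V_j(f)\le A\Big[\sum_{i\le j}\sigma_i^2(F_i)+j\theta\,\nu(f^2)\Big]\qquad\text{for all }f\in L_0^2(\nu). \tag{16}
$$

By (14), $j\theta\nu(f^2)\le\pi_v(F^2)/2$. Thus (16) implies

$$
V_j(f)\le A\sigma_v^2(F)\le\rho\,\nu(f^2). \tag{17}
$$

*Product step.* Claim (16) is trivial for $j=0$. Assume it for $j-1$, and write $\mathcal G=\mathcal G_{j-1}$. Let $U=\mathbf X_j$, and let $Z$ collect the blocks of the other children. Define two random elements of $L^2(\pi_j)$, both functions of $Z$:

- $\Lambda$, the conditional density of $U$ given $Z$;
- $\Phi=\Lambda\,\mathbb E[f\mid U=\cdot\,,Z]$.

Write $|\cdot|$ for the norm of this space. Then $|\Lambda|^2\le\kappa$, $\mathbb E|\Phi|^2\le\kappa\nu(f^2)$ and $\mathbb E\Phi=F_j$. Let $\bar\Lambda$ and $\bar\Phi$ be the conditional expectations of $\Lambda$ and $\Phi$ given $\mathcal G$, and put $\bar f=\mathbb E[f\mid\mathcal G]$.

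The $\sigma$-field $\mathcal G$ is conditionally independent of $U$ given $Z$. Averaging densities preserves the bound on the ratio of supremum to infimum. Hence the law of $U$ given $\mathcal G$, which is $\bar\Lambda\pi_j$, is regular.

Apply (15) at child $j$, conditionally on $\mathcal G$, to the function $\mathbb E[f\mid U,\mathcal G]-\bar f$. Its product with $\bar\Lambda$ is $\bar\Phi-\bar f\bar\Lambda$. The law of total variance gives

$$
V_j(f)-V_{j-1}(f)\le A\,\mathbb E\,\sigma_j^2(F_j+R),\qquad R=(\bar\Phi-\mathbb E\Phi)-\bar f\bar\Lambda . \tag{18}
$$

Note that $\pi_j(R)=0$.

Now apply (17) for $j-1$ to $f$, and to each centred coordinate of $\Phi$ and $\Lambda$ in an orthonormal basis. Summing over the basis,

$$
\mathbb E\bar f^2\le\rho\nu(f^2),\qquad \mathbb E|\bar\Phi-\mathbb E\Phi|^2\le\kappa\rho\nu(f^2),\qquad \mathbb E|\bar\Lambda-\mathbb E\Lambda|^2\le\kappa\rho .
$$

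It follows that $\mathbb E|R|^2\le4\kappa\rho\nu(f^2)$. Since $\mathbb E\bar f=0$, the mean of $R$ is of second order:

$$
|\mathbb ER|=\big|\mathbb E[\bar f(\bar\Lambda-\mathbb E\Lambda)]\big|\le\rho\sqrt{\kappa\nu(f^2)} .
$$

The quadratic form $\sigma_j^2$ has norm at most $\chi$. Therefore

$$
\mathbb E\,\sigma_j^2(F_j+R)\le\sigma_j^2(F_j)+2\chi|F_j|\,|\mathbb ER|+\chi\,\mathbb E|R|^2\le\sigma_j^2(F_j)+6\kappa\chi\rho\,\nu(f^2).
$$

Together with (18), this proves (16) for $j$.

*Resampling step.* Condition on $Y_v^-$. Put $\tilde\ell=\ell/\eta_v(\ell)$ and $g=f-\mathbb E[f\mid Y_v^-]$. By Lemma 1, the conditional variance of $\mathbb E[f\mid Y_v]$ equals

$$
\mathbb E_{\eta_v^{\otimes N}}\Big[\frac{\pi_v^N(\tilde\ell g)^2}{\pi_v^N(\tilde\ell)}\Big]\le\frac{\eta_v(\tilde\ell^2g^2)}{N\inf\tilde\ell}\le\frac\kappa N\operatorname{Var}(f\mid Y_v^-).
$$

By (14), its expectation is at most $\kappa\nu(f^2)/N\le A\pi_v(F^2)/2$. Adding this to (16) for the last child and using (3) proves (15). At a leaf, only the resampling step is needed. ∎

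## Appendix E. Proof of Theorem 5

Take

$$
R=\lceil2\kappa\log(2n/\varepsilon)\rceil,\qquad \zeta=\frac{\varepsilon}{2nR(d+2)},\qquad s=\lceil\log(1/\zeta)\rceil+1 .
$$

Choose $N$ by Theorem 1, with relative accuracy $1$ and $\delta=\zeta^2/4$. These parameters have the stated orders.

Since $P_v^2\preceq P_v$ and $2\chi/N\le1/8$, every centred $f$ with $\|f\|\le1$ satisfies $\pi_v((P_vf)^2)\le\pi_v(f^2)/8+\delta$. Iterating gives, for every $g$ with values in $[0,1]$,

$$
\|P_v^sg-\pi_v(g)\|_{L^2(\pi_v)}\le(8^{-s}+2\delta)^{1/2}\le\zeta . \tag{19}
$$

Let $\Pi=\bigotimes_{c\in\mathcal C_v}P_c^s$. Replacing its factors by $\pi_c$ one at a time shows that $\Pi$ satisfies (19) under $\pi_{\mathcal C_v}$, with $d\zeta$ in place of $\zeta$.

Suppose first that $x^0$ has exactly the law $\pi_{\mathcal C_v}$. Then so does each $x^r$. Let $B=\{w_v<1/2\}$. Since $w_v\le\kappa$ has mean one, $\pi_{\mathcal C_v}(B)\le1-1/(2\kappa)$.

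Define $g_1=1_B$ and $g_{r+1}=1_B\,\Pi g_r$. By reversibility, $\pi_{\mathcal C_v}(g_r)$ is the probability that $x^1,\dots,x^r$ all lie in $B$. We have

$$
\pi_{\mathcal C_v}(g_{r+1})\le\pi_{\mathcal C_v}(B)\,\pi_{\mathcal C_v}(g_r)+d\zeta .
$$

All $R$ candidates therefore lie in $B$ with probability at most $p=\varepsilon/(2n)+Rd\zeta$.

Outside that event, the weights sum to at least $1/2$. The law of the selected candidate, restricted to this case, is thus at most $2Rw_v\pi_{\mathcal C_v}$. After step 4 we have a measure of mass at least $1-p$ whose density with respect to $\pi_v$ is at most $2R$. By (19), the output of step 5 is within $p+2R\zeta=\varepsilon/n$ of $\pi_v$ in total variation.

Using the actual recursive outputs as $x^0$ adds at most the sum of their errors. By induction, the error at $v$ is at most $|\mathbb T_v|\varepsilon/n$. Finally, each node takes part in at most $(h+1)Rs$ sweeps, which gives the cost bounds. ∎

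## Appendix F. Proof of Theorem 6

We use a two-point argument. Take $f\in L_0^2(\pi_{\mathfrak r})$ of unit norm with $V=\sum_i\pi_i(f_i^2)>0$, where $i$ ranges over the leaves. Put $\phi_i=f_i/\sqrt V$ and $S=\sum_i\phi_i(\mathbf X_i)$.

Then $\operatorname{Cov}_{\pi_{\mathfrak r}}(f,S)=\sqrt V$, so $\operatorname{Var}_{\pi_{\mathfrak r}}S\ge V$. Also $\sum_i\pi_i(\phi_i^2)=1$, so $\sum_i\|\phi_i\|\le\sqrt{n/p_0}$.

Let $t=\frac14\sqrt{p_0/n}$, and tilt each leaf proposal by $e^{t\phi_i}$. Since $|tS|\le1/4$, the resulting model is nearby. Its target is $\pi_{\mathfrak r}$ tilted by $e^{tS}$.

Write $\mathsf H$ for the Hellinger distance. If $\nu'\propto e^G\nu$, then one minus the squared Hellinger affinity of $\nu$ and $\nu'$ equals $\operatorname{Var}_\nu(e^{G/2})/\nu(e^G)$. For $|G|\le1/4$, it follows that $\mathsf H^2(\nu,\nu')$ is within absolute constant factors of $\operatorname{Var}_\nu G$.

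The two targets are thus at distance at least $t\sqrt V/C$. By subadditivity of $\mathsf H^2$ over products, the two laws of the algorithm's draws are at distance at most $Ct\sqrt M$. The same bound holds for the two output laws. Each output law is within $t^2$ of its target in total variation, and hence within $Ct$ in Hellinger distance.

The triangle inequality gives $\sqrt V\le C(\sqrt M+1)$. Taking the supremum over $f$ completes the proof. ∎

## Appendix G. Proofs of Corollaries 1 and 2 and Theorem 4

**Lemma 4.** *Let Assumption 1 hold. Under $\pi_v$, let $r_{uu'}$ be the maximal correlation between $\mathbf X_u$ and $\mathbf X_{u'}$, with $r_{uu}=1$. Suppose that $\sum_{u'}r_{uu'}\le\tau$ for all $v$ and $u\in\mathbb T_v$, where the sum is over the nodes of $\mathbb T_v$ at the same depth as $u$. Then $\chi\le\kappa(h+1)\tau$.*

*Proof.* Fix $f\in L_0^2(\pi_v)$ and a depth. Put $g_u=\mathbb E[f\mid\mathbf X_u]$ and $V=\sum_u\mathbb Eg_u^2$, summing over the nodes at that depth. Then $\mathbb E(\sum_ug_u)^2\le\tau V$, so

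$$
V=\mathbb E\Big[f\sum_ug_u\Big]\le\sqrt{\pi_v(f^2)\,\tau V}.
$$

Hence $V\le\tau\pi_v(f^2)$. Sum over the depths and use (4). ∎

**Proof of Corollary 1.** Two blocks that are $k$ places apart at the same depth have maximal correlation at most $r_k$. Part (a) follows from Lemma 4 and Theorem 5.

For (b), the conditional density of a block is proportional to a product of at most two factors $\psi_t$. Both assumptions thus hold with $\kappa=\Psi^2$.

Under $\pi_v$ the variables form a Markov chain. The density of each adjacent pair with respect to the product of its marginals is at least $\Psi^{-2}$. Hence $r_k\le(1-\Psi^{-2})^k$, so $\chi=O(\log T)$ and Theorem 3 applies.

Finally, let $f$ be a centred unit-variance function of one leaf. Each of the $h+1$ blocks containing that leaf contributes at least $1/\kappa$ to $\sigma_{\mathfrak r}^2(f)$. Theorem 2 gives the lower bound. ∎

**Proof of Corollary 2.** Given the state $z$ of its parent, a block with top state $z'$ has density $W(z,z')/\varpi(z')\le1/p_0$. Assumption 1 therefore holds with $\kappa=p_0^{-d}$.

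Let $\omega_j$ be the norm of $W^j$ on $L_0^2(\varpi)$. Two blocks whose nearest common ancestor is $j$ levels above them have maximal correlation at most $\omega_j^2$. Lemma 4 applies with $\tau=\sum_{j=0}^hd^j\omega_j^2$. If $d\lambda^2\le1$, the Jordan form of $W$ shows that $\tau$ is bounded by a polynomial in $h$. Theorem 5 gives the first claim.

For the second, take a complex centred eigenfunction of the time reversal of $W$ whose eigenvalue has modulus $\lambda$. Let $f$ be this function of the state at the root. For every leaf $i$,

$$
\pi_i(|f_i|^2)=\lambda^{2h}\pi_{\mathfrak r}(|f|^2).
$$

Either the real or the imaginary part of $f$ shows that $\chi_\partial\ge(d\lambda^2)^h$. Now apply Theorem 6. ∎

**Proof of Theorem 4.** The construction alternates amplification, which the asymptotic variance detects, with multiplication of signs, which it does not.

*The model.* Let $\lambda=0.9$ and $\alpha=2\lambda^2=1.62$. On a complete binary tree, generate signs downwards from a uniform sign at the root, using two types of level:

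- At a *copy* level, the two children are conditionally independent, each with mean $\lambda$ times the parent's sign.
- At a *parity* level, the children have signs $(s_1,s_2)$ with probability $(1+\lambda ss_1s_2)/4$, where $s$ is the parent's sign.

Fix $r$ with $2^{r-1}\beta>1$. Use $r+1$ stacks of $k$ copy levels, separated by single parity levels, and put $B=\alpha^k$. Let $\pi_v$ be the marginal law of the block at $v$.

All signs are uniform. Given everything outside it, a block has density $1\pm\lambda s_u$, where $s_u$ is its top sign. The weights are at most $2$. Both assumptions therefore hold with $\kappa=19$.

*The asymptotic variance.* Consider two blocks whose nearest common ancestor is $j$ levels above them. If those $j$ levels are all copy levels, their maximal correlation is $\lambda^{2j}$. Otherwise they are independent. Lemma 4 applies with $\tau=3B$, so $\chi\le57(h+1)B$.

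Let $f$ be the sign at the root. The nodes at depth $k$ contribute $B$ to $\sigma_{\mathfrak r}^2(f)$, so $\chi\ge B$ and $h=O_\beta(\log\chi)$. For large $k$, the condition $N\le\chi^{2-\beta}$ thus implies $N\le B^{2-\beta/2}$.

*The autocovariance.* Let $b_v$ be the conditional mean of the sign at $v$ given only the lists at the leaves below $v$. Put $x=\mathbb Eb_v^2$, which depends only on the level. At a leaf, $x=1/N$ by Lemma 1. Write $x'$ for its value one level up.

At a parity level, the children's blocks are independent and the parent's conditional mean is $\lambda b_1b_2$. Hence $x'=\lambda^2x^2$.

At a copy level, $\mathbb E[b_i\mid s_i]=xs_i$. The statistic $b_1+b_2$ thus has covariance $2\lambda x$ with the parent's sign and variance $2x+2\lambda^2x^2$. By Cauchy–Schwarz,

$$
\frac1{x'}\le\frac1{\alpha x}+\frac12 .
$$

Iterating, a stack of $k$ copy levels takes $x$ to a value of at least $\min\{Bx,1\}/3$.

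Let $y_0,\dots,y_r$ be the values of $x$ at the tops of the stacks, from the lowest upwards. Then

$$
By_0\ge\tfrac13B^{\beta/2},\qquad By_{i+1}\ge\tfrac14\min\{(By_i)^2,B\}.
$$

For $B\ge16$, induction gives $By_i\ge\min\{c_iB^{2^{i-1}\beta},B/4\}$, with constants $c_i>0$ independent of $k$. By the choice of $r$, we have $y_r\ge1/4$ for large $k$. Conditioning on all the lists can only increase the second moment, so

$$
\langle f,P_{\mathfrak r}f\rangle=\mathbb E\big[\mathbb E[f\mid Y_{\mathfrak r}]^2\big]\ge y_r\ge\tfrac14 .\qquad∎
$$
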